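# Multi-armed Bandit Experimental Design: When Is a Randomized Trial Exactly Pareto Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment is judged by its regret and by the errors of its treatment effect estimates. Simchi-Levi and Wang (2023) showed that the classical randomized controlled trial (RCT) is Pareto optimal for these objectives when constants and logarithms are ignored. We ask whether it is Pareto optimal when nothing is ignored. For Gaussian rewards with a known common variance, we answer this for every allocation ratio and every set of pairwise comparisons. Once the sample is large enough, there are only two possibilities. Either no other design matches the errors of the RCT, or a single two-stage design estimates *every* comparison more accurately at *every* instance and also has lower regret whenever the arms differ. The balanced trial comparing all pairs is Pareto optimal *if and only if it has at most four arms*. With five or more arms, no allocation ratio is Pareto optimal. For the balanced trial, we also determine the order of the largest possible gain.

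## 1 Introduction

Adaptive allocation is usually presented as a bargain: participants receive better treatments, and the experimenter accepts less precise estimates. Simchi-Levi and Wang (2023) made this quantitative for multi-armed bandit (MAB) experiments. At the level of rates, a design is Pareto optimal exactly when its largest pairwise error times the square root of its regret is $\widetilde O(1)$. The RCT sits at the accurate end of their frontier.

Consider a sponsor who plans a balanced trial of several drugs and must report the average treatment effect (ATE) for every pair. An ethics board asks whether the patients could be treated better. The sponsor will agree only if no comparison becomes less accurate, whatever the true effects are. Rates cannot settle this dispute, because both parties care about constant factors.

The sponsor appears to be safe. With equal variances, balance is the minimax allocation, and each difference of sample means is an admissible estimator. A patient moved to one arm is also lost to another. This raises our question: *can the regret of an RCT be reduced without increasing the error of any comparison at any instance?*

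### 1.1 Preliminaries

There are $K\ge2$ arms and $n$ units. Arm $a$ gives independent $N(\mu_a,1)$ rewards, where $\mu\in\mathbb R^K$ is unknown. We use this model in place of bounded rewards because it removes two easy sources of improvement: unequal variances and a known range for the means.

A *design* consists of an adaptive policy and estimators $\hat\Delta^{ij}$ of $\Delta^{ij}=\mu_i-\mu_j$. Both may be randomized. The pairs $\{i,j\}$ range over a nonempty set $G$ of comparisons. If arm $a$ is pulled $N_a$ times, the regret and errors are
$$\mathcal R_\mu=\sum_a\Big(\max_b\mu_b-\mu_a\Big)\mathbb E_\mu N_a,\qquad e^{ij}_\mu=\mathbb E_\mu|\hat\Delta^{ij}-\Delta^{ij}|^p .$$
Our results hold for $p=1$, the choice of Simchi-Levi and Wang, and for $p=2$.

The *RCT with ratio* $\rho$ gives $m_a=n\rho_a\ge1$ units to arm $a$ and reports differences of sample means. We write $\mathcal R^0_\mu$ for its regret. Its errors are $e_0^{ij}=c_p(1/m_i+1/m_j)^{p/2}$, where $c_p=\mathbb E|\xi|^p$ and $\xi$ is standard normal.

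**Definition 1 (Exact Pareto optimality).** *A design* matches *the RCT if $e^{ij}_\mu\le e^{ij}_0$ for all $\{i,j\}\in G$ and all $\mu$. It* dominates *the RCT if also $\mathcal R_\mu\le\mathcal R^0_\mu$ for all $\mu$, and at least one of these inequalities is strict. The RCT is* exactly Pareto optimal *if no design dominates it.*

For a balanced trial, matching just means that the largest pairwise error never exceeds that of the RCT. Write $\mathbf 1_a$ and $\mathbf 1_Q$ for the indicator vectors of an arm and of a set of arms.

**Definition 2 (Planar certificate).** *A* certificate *for $(G,\rho)$ is a family of weights $w_{ij}=w_{ji}\ge0$, vanishing outside $G$, such that*
$$\sum_{j}w_{aj}=\rho_a^2\quad\text{for every arm }a.\tag{1}$$
*It is* planar *if the vectors $\mathbf 1_i-\mathbf 1_j$ with $w_{ij}>0$ span a space of dimension at most two.*

Equation (1) says that $\rho$ minimizes the weighted variance $\sum w_{ij}(1/\rho_i+1/\rho_j)$. The dimension restriction is what adaptivity adds.

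### 1.2 Contributions and Main Results

First, we give a *sufficient and necessary condition*. For large $n$, an RCT is exactly Pareto optimal if and only if it has a planar certificate. For the two most common sets of comparisons, the Pareto optimal trials are as follows.

| Arms | All pairs | Each treatment against control arm 1 |
|---|---|---|
| 2 | $m_1=m_2$ | $m_1=m_2$ |
| 3 | $m_1,m_2,m_3$ form an acute or right triangle | $m_1^2=m_2^2+m_3^2$ |
| 4 | the sample sizes form two equal pairs | none |
| 5 or more | none | none |

Second, whenever the condition fails, we construct a two-stage design that improves all objectives together. Let $\bar\mu=\sum_a\rho_a\mu_a$ and $\lambda=\sum_am_a(\mu_a-\bar\mu)^2$. For every $\mu$ and every $\{i,j\}\in G$, the design satisfies
$$e^{ij}_\mu\le\Big(1-\frac{c}{1+\lambda}\Big)e_0^{ij},\qquad \mathcal R_\mu\le\Big(1-\frac{c\sqrt\lambda}{(1+\lambda)^{3/2}}\Big)\mathcal R^0_\mu,\tag{2}$$
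where $c>0$ depends only on $(G,\rho)$. When the gaps are of order $n^{-1/2}$, the regret and all errors therefore fall by a fixed fraction.

Third, for the balanced trial comparing all pairs, we show that the order $1/\lambda$ of both gains for large $\lambda$ cannot be improved on average.

### 1.3 Related Work

**Regret and inference.** Erraqabi et al. (2017) combine reward and error in one objective. Ma, Cai and Wei (2026) extend the trade-off of Simchi-Levi and Wang (2023) to confidence intervals and general bandit models, up to constants. Lin, Ham and Bojinov (2026) obtain finite-sample gains over uniform sampling in total squared error, which rely on unequal variances. These results do not decide exact dominance.

**Admissibility of fixed designs.** The closest question is that of Imbens, Qin and Wager (2025). They show that with three or more arms, elimination designs beat the balanced trial at every instance in the error exponent for best-arm identification. They do not control the errors of effect estimates. Brown, Cohen and Strawderman (1979) study when fixed-sample tests are admissible among sequential tests.

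**Shrinkage.** The source of our gain is the phenomenon of Stein (1956) and James and Stein (1961). Shrinkage lowers total squared error but can harm individual coordinates (Efron and Morris 1972). Rosenman and Hunter (2026) combine shrinkage with adaptive allocation for the squared error of the whole effect vector. Here every comparison must improve separately, and the allocation must also lower regret. Our lower bound adapts the method of Blyth (1951), with dimension two playing the role explained by Brown (1971). Our regret analysis uses Gaussian integration by parts as in Stein (1981).

All proofs are in the appendix.

## 2 A Lower Bound and a Sufficient Condition

**Theorem 1.** *Suppose $(G,\rho)$ has a planar certificate. Then any design that matches the RCT almost surely has $N_a=m_a$ for all $a$ and reports the differences of sample means. In particular, the RCT is exactly Pareto optimal at every sample size.*

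*If $(G,\rho)$ has any certificate, planar or not, the same holds among designs whose expected counts do not depend on $\mu$.*

Each comparison has a least favorable direction in the parameter space. Along every line in that direction, a matching design must collect on average as much information as the RCT. A planar certificate lets us add these requirements over a plane, where they exhaust the budget.

The second statement applies to every balanced trial comparing all pairs. Any improvement on such a trial must therefore be adaptive.

## 3 An Algorithm and a Necessary Condition

Throughout this section, $(G,\rho)$ has no planar certificate. For convenience, all $m_a$ are even.

### 3.1 Algorithm and regret upper bound

Equip $\mathbb R^K$ with the inner product $\langle y,z\rangle=\sum_a\rho_ay_az_a$ and its norm $|\cdot|$. Let $H=\{z:\langle z,\mathbf 1\rangle=0\}$. Define
$$d_{ab}=\frac{\mathbf 1_a}{\rho_a}-\frac{\mathbf 1_b}{\rho_b}\in H,\qquad u_{ab}=\frac{d_{ab}}{|d_{ab}|},\qquad L_{ij}(t)=\frac{t_i/\rho_i+t_j/\rho_j}{1/\rho_i+1/\rho_j}.$$

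Multiplying each $m_a$ by $1+\varepsilon t_a$, with $t\in H$, preserves the budget. To first order, it lowers the variance of comparison $\{i,j\}$ by the fraction $\varepsilon L_{ij}(t)$. It lowers the regret by $\varepsilon n\langle t,\mu\rangle$.

Our design applies a tilt $t_{ab}$ when the pilot means point near $d_{ab}$. This is the case when $a$ is a clear winner, $b$ is a clear loser, and the other arms are nearly tied.

For a fixed pair $\{i,j\}$, group the vectors $d_{ab}\ne\pm d_{ij}$ into *classes* modulo $d_{ij}$. The classes are
$$\{d_{ab}\},\qquad\{d_{ai},d_{aj}\},\qquad\{d_{ia},d_{ja}\}\qquad(a,b\notin\{i,j\}).$$

**Lemma 1.** *There are vectors $t_{ab}\in H$ with $\langle t_{ab},d_{ab}\rangle\ge0$ such that, for every $\{i,j\}\in G$ and every $\mathcal C$ that is empty or a class,*
$$L_{ij}\Big(\tfrac12(t_{ij}+t_{ji})+\sum_{d_{ab}\in\mathcal C}t_{ab}\Big)>0.\tag{3}$$

The balanced case shows where the number five comes from. Take $t_{ab}=\mathbf 1_{\{a,b\}}-(2/K)\mathbf 1$. A comparison gains $1-2/K$ from its own tilt and loses $2/K$ to the tilt of a disjoint pair. The net gain is positive exactly when $K>4$.

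The pilot is noisy, so a tilt that looks beneficial may be harmful at the true means. To avoid this, define linear maps on $H$ by
$$B_{ab}z=\langle u,z\rangle t-\langle t,z\rangle u+\langle t,u\rangle\langle u,z\rangle u,\qquad\text{where }t=t_{ab},\ u=u_{ab}.$$
They satisfy $B_{ab}u_{ab}=t_{ab}$ and $\langle B_{ab}z,z\rangle=\langle t,u\rangle\langle u,z\rangle^2\ge0$.

Take parameters $\delta,\kappa\in(0,1)$ and $A\ge1$. Let $\chi$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[\delta^2,\infty)$. Regard $H$ as a subspace of $H\oplus\mathbb R$. For a unit vector $\zeta\in H\oplus\mathbb R$, put
$$g_{ab}(\zeta)=\langle d_{ab},\zeta\rangle_+\;\chi\big(|d_{ab}|^2-\langle d_{ab},\zeta\rangle^2\big).$$
Since $|d_{ab}|\ge2$, this is a smooth nonnegative bump supported within distance $\delta$ of $u_{ab}$. For $z\in H$, let $r=r(z)=\sqrt{A^2+|z|^2}$ and
$$\Omega(z)=\frac1{r^{3}}\Big[\kappa\,\mathrm{Id}+\sum_{a\ne b}g_{ab}\Big(\frac{(z,A)}{r}\Big)B_{ab}\Big],\qquad f(z)=\Omega(z)z-\operatorname{div}\Omega(z).\tag{4}$$
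Here $\operatorname{div}\Omega=\sum_k(\partial_{o_k}\Omega)o_k$ for an orthonormal basis $(o_k)$ of $H$.

> **Algorithm 1: Two-stage tilted trial.**
>
> 1. Pull each arm $m_a/2$ times and let $Y$ be the vector of sample means. Set $X=\sqrt{n/2}\,(Y-\langle Y,\mathbf 1\rangle\mathbf 1)$.
> 2. Round the numbers $\frac{m_a}{2}(1+\varepsilon f_a(X))$ at random to adjacent integers $n_a$, preserving their expectations and their sum $n/2$. Systematic sampling (Madow 1949) does this.
> 3. Pull arm $a$ another $n_a$ times and let $Y'_a$ be the mean of these new rewards.
> 4. With $\beta_{ij}$ defined in (5) below, output
> $$\hat\Delta^{ij}=\frac{Y_i-Y_j}2+\frac{Y_i'-Y_j'}2+\frac{|d_{ij}|}{\sqrt{2n}}\cdot\frac\varepsilon2\,\beta_{ij}(X).$$

The parameters $\delta,\kappa,A,\varepsilon$ and a minimum sample size $n_0$ are chosen in this order in the appendix. They depend only on $(G,\rho)$.

**Theorem 2.** *For $n\ge n_0$, Algorithm 1 satisfies the regret bound in (2) at every $\mu$.*

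The divergence term in (4) gives $\mathbb Ef(X)=\mathbb E[\Omega(X)]\,\mathbb EX$. The expected tilt therefore favors the truly better arms, even when the pilot is mostly noise.

### 3.2 Inference for ATE

The tilt helps a given comparison at some pilot outcomes and hurts it at others. The next lemma shows that it helps on balance along every least favorable line. Define
$$F_{ij}(z)=\frac{\int_{\mathbb R}L_{ij}(f(z+su_{ij}))\,ds}{\int_{\mathbb R}r(z+su_{ij})^{-2}\,ds}.$$

**Lemma 2.** *There are $\delta,\kappa,c_*>0$ such that, for all sufficiently large $A$, we have $F_{ij}(z)\ge c_*$ for every $z\in H$ and $\{i,j\}\in G$.*

A small bias then spreads this surplus over the whole line:
$$\beta_{ij}(z)=\int_{-\infty}^0\Big[L_{ij}(f(z+su_{ij}))-\frac{F_{ij}(z)}{r(z+su_{ij})^2}\Big]ds.\tag{5}$$

**Theorem 3.** *For $n\ge n_0$, Algorithm 1 satisfies the error bound in (2) for every $\mu$, every $\{i,j\}\in G$ and both $p=1,2$. Moreover, at every $\mu$, each interval $\hat\Delta^{ij}\pm1.96\sqrt{1/m_i+1/m_j}$ has strictly higher coverage than under the RCT.*

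### 3.3 The sufficient and necessary condition

Theorems 1–3 together give the classification.

**Corollary 1.** *Fix $G$ and a rational ratio $\rho$. For all sufficiently large $n$ with even $m_a$, the RCT is exactly Pareto optimal if and only if one of the following holds:*

1. *$K=2$ and $\rho_1=\rho_2$.*
2. *$K=3$ and $\rho_i^2+\rho_j^2\ge\rho_k^2$ for every ordering of the arms, with equality whenever $\{i,j\}\notin G$.*
3. *$K=4$ and $G$ contains disjoint pairs $\{i,j\},\{k,l\}$ with $\rho_i=\rho_j$ and $\rho_k=\rho_l$.*

*In every other case, one design satisfies both bounds in (2).*

Indeed, the support of a planar certificate must cover every arm, and it lies in a single pair, a triangle, or two disjoint pairs. Solving (1) in each case gives the list.

In particular, the regret constraint never changes the answer. For large $n$, if any error can be improved anywhere without harming the others, then all errors and the regret can be improved together.

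## 4 Discussion

The gains in (2) fade as the arms separate. For the balanced trial, this is unavoidable.

**Theorem 4.** *Let $K\ge3$, let $m_a=m$ for all $a$, and let $G$ contain all pairs. Draw $\mu$ with independent $N(0,\tau^2)$ coordinates. Every design that matches the RCT satisfies*
$$\mathbb E\max_{i<j}e^{ij}_\mu\ge\Big(1-\frac1{m\tau^2}\Big)e_0^{12},\qquad \mathbb E\,\mathcal R_\mu\ge\Big(1-\frac{12}{m\tau^2}\Big)\mathbb E\,\mathcal R^0_\mu.$$

Under this prior, $\lambda/(m\tau^2)$ has a $\chi^2_{K-1}$ distribution. For fixed $K\ge5$ and $m\tau^2\ge1$, Algorithm 1 thus attains the best possible order of both average gains. Our results agree with the rate-level optimality proved by Simchi-Levi and Wang. The improvement matters most when effects are comparable to their standard errors, which is the regime for which trials are usually sized.

The construction has limitations. Its constants are small and have not been optimized. Its estimators are biased, and they need not satisfy $\hat\Delta^{ij}+\hat\Delta^{jk}=\hat\Delta^{ik}$. We do not know whether imposing this identity changes the classification, and we make no claim for non-Gaussian rewards.

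## 5 Concluding Remarks

We determined which RCTs are exactly Pareto optimal for regret and pairwise estimation error. They are the trials whose allocation is optimal for a set of comparisons spanning at most two dimensions. Every other sufficiently large trial, including every one with five or more arms, can be replaced by a two-stage experiment that treats its participants better and estimates each effect more accurately.

## Appendix: Proofs

### A. Proof of Theorem 1

Constants in this proof may depend on $(m_a)$. Let $S_a$ be the total reward from arm $a$. The data, including the design's random seed, have density
$$q_\mu=\exp\sum_a\big(\mu_aS_a-N_a\mu_a^2/2\big)$$
with respect to $\mathbb P_0$. In particular, all $\mathbb P_\mu$ have the same null sets.

**Step 1: reduction to a line.** Fix a matching design, a pair $\{i,j\}\in G$ and a line $\mu(s)=\mu(0)+s(\mathbf 1_i/m_i-\mathbf 1_j/m_j)$. Put
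$$I=\frac{N_i}{m_i^2}+\frac{N_j}{m_j^2},\qquad I_0=\frac1{m_i}+\frac1{m_j},\qquad T=\frac{S_i-N_i\mu_i}{m_i}-\frac{S_j-N_j\mu_j}{m_j}.$$
On $\{I=0\}$ the likelihood does not depend on $s$. The error is bounded along the line, so this event is null. Hence $I$ takes finitely many values, all positive. Define
$$Z=\frac T{\sqrt I},\qquad W=\frac{\sqrt I}{I_0}\big(\hat\Delta^{ij}-\Delta^{ij}\big)-Z,\qquad\omega=\Big(\frac{I_0}{I}\Big)^{p/2}.$$

For fixed data, $\partial_s\log q_{\mu(s)}=T$, $\partial_sZ=-\sqrt I$ and $\partial_s\Delta^{ij}=I_0$. Thus $W$ is constant in $s$, and $q_{\mu(s)}$ is proportional to $\gamma(Z)$, where $\gamma$ is the standard normal density. Matching means
$$\mathbb E_\mu\big[\omega|Z+W|^p\big]\le c_p.\tag{6}$$
All moments of $Z$ are bounded uniformly in $\mu$. By (6), so is $\mathbb E_\mu|W|^p$, which justifies the uses of Fubini's theorem below.

Let $M(w)=\mathbb E|\xi+w|^p\ge c_p$, and define
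$$D_{ij}(\mu)=\mathbb E_\mu\big[\omega(M(W)-c_p)\big]+c_p\,\mathbb E_\mu\Big[\omega-1+\frac p2\Big(\frac I{I_0}-1\Big)\Big].$$
Since $\omega$ is strictly convex in $I$, and $I$ takes finitely many values,
$$D_{ij}(\mu)\ge c\,\mathbb E_\mu[M(W)-c_p]+c\,\mathbb P_\mu(I\ne I_0).\tag{7}$$

**Step 2: a remainder bound.** Let
$$h_w(z)=\frac1{\gamma(z)}\int_z^\infty\big(|y+w|^p-M(w)\big)\gamma(y)\,dy,\qquad\Phi(\mu)=\mathbb E_\mu\big[\omega I^{-1/2}h_W(Z)\big].$$
We claim that $\Phi^2\le CD_{ij}$.

For $p=2$, we have $h_w(z)=z+2w$ and $M(w)-c_2=w^2$.

For $p=1$, we use the standard bounds on Stein's equation (Chen, Goldstein and Shao 2011, Lemma 2.4). They state that $\gamma(z)^{-1}\big|\int_z^\infty(g-\mathbb Eg(\xi))\gamma\big|$ is at most $\sqrt{\pi/2}\,\|g-\mathbb Eg(\xi)\|_\infty$ and at most $2\|g'\|_\infty$. This gives $|h_0|\le2$ and $|h_w-h_0|\le4\min(|w|,1)$. Also $M(w)-c_1\ge c\min(w^2,1)$, because $M$ is even and $M''=2\gamma$.

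In both cases $|h_w-h_0|^2\le C(M(w)-c_p)$. By (7), replacing $h_W$ by $h_0$ changes $\Phi$ by at most $C\sqrt{D_{ij}}$.

Next write $T=\sum_{t\le n}\alpha_t\xi_t$, where $\xi_t$ is the reward noise at time $t$, the coefficients $\alpha_t$ are predictable, and $\sum_t\alpha_t^2=I$. Keep the terms for which $\sum_{t'\le t}\alpha_{t'}^2\le I_0$. Add a fresh normal term whose coefficient brings the sum of squares to exactly $I_0$. Call the result $\sqrt{I_0}\,Z_0$.

These coefficients are predictable and have a deterministic sum of squares, so the exponential martingale shows that $Z_0\sim N(0,1)$. Moreover, $Z_0=Z$ on $\{I=I_0\}$. As $h_0$ is odd, Cauchy–Schwarz gives
$$\big|\mathbb E_\mu[\omega I^{-1/2}h_0(Z)]\big|=\big|\mathbb E_\mu[\omega I^{-1/2}h_0(Z)-I_0^{-1/2}h_0(Z_0)]\big|\le C\,\mathbb P_\mu(I\ne I_0)^{1/2}.$$
The claim follows from (7).

**Step 3: an inequality on each line.** For fixed data,
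$$\big(|Z+W|^p-M(W)\big)q_{\mu(s)}=I^{-1/2}\,\partial_s\big[h_W(Z)\,q_{\mu(s)}\big].$$
Let $\varphi(s)$ be Lipschitz with compact support. Multiply by $\omega\varphi^2$, integrate by parts in $s$, and integrate over the data. With (6), this gives
$$\int\varphi^2\big(\mathbb E[\omega M(W)]-c_p\big)\le2\int\varphi\varphi'\,\Phi\le\frac12\int\varphi^2D_{ij}+C\int\varphi'^2.$$
The bracket on the left equals $D_{ij}-\frac{pc_p}{2I_0}(\mathbb EI-I_0)$. Restoring the pair indices, we obtain
$$c\int\varphi^2D_{ij}\le\int\varphi^2\big(\mathbb EI^{ij}-I_0^{ij}\big)+C\int\varphi'^2.\tag{8}$$

**Step 4: summing over a plane.** By (1),
$$\sum_{\{i,j\}}w_{ij}\big(I^{ij}-I_0^{ij}\big)=n^{-2}\sum_a(N_a-m_a)=0.\tag{9}$$
The line directions of the pairs with $w_{ij}>0$ span a space of dimension at most two. Let $E$ be any translate of that space. Integrate (8) over parallel lines in $E$ and sum with weights $w_{ij}$. By (9),
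$$\int_E\varphi^2\sum w_{ij}D_{ij}\le C\int_E\|\nabla\varphi\|^2$$
for every compactly supported Lipschitz function $\varphi$ on $E$.

We can take $\varphi=1$ on any given ball while making the right side arbitrarily small. A linear cutoff does this in dimension one, and a logarithmic cutoff does it in dimension two. Hence, whenever $w_{ij}>0$, we have $D_{ij}=0$ for almost every $\mu\in\mathbb R^K$.

At each such $\mu$, (7) gives $I=I_0$ and $W=0$ almost surely. That is,
$$\hat\Delta^{ij}=\frac{S_i}{m_i}-\frac{S_j}{m_j}+\mu_i\Big(1-\frac{N_i}{m_i}\Big)-\mu_j\Big(1-\frac{N_j}{m_j}\Big)\qquad\mathbb P_0\text{-a.s.}$$
The left side does not depend on $\mu$. Three affinely independent values of $(\mu_i,\mu_j)$ therefore force $N_i=m_i$ and $N_j=m_j$. Every arm belongs to a pair of positive weight, so all counts are fixed.

For every remaining pair in $G$, the middle term of (8) now vanishes. A linear cutoff gives $D_{ij}=0$ almost everywhere, so that estimator is also the difference of sample means.

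Finally, suppose the expected counts do not depend on $\mu$. Choose an arbitrary line for each pair and sum (8) with weights $w_{ij}$ and a common $\varphi$. The middle terms cancel by (9), with no restriction on dimension. A linear cutoff gives $D_{ij}=0$ almost everywhere when $w_{ij}>0$, and we conclude as before. ∎

### B. Proof of Lemma 1

Write $\rho(Q)=\sum_{a\in Q}\rho_a$, and let $v_{ab}=\mathbf 1_{\{a,b\}}-(\rho_a+\rho_b)\mathbf 1\in H$. Since $\langle z,d_{ab}\rangle=z_a-z_b$, we have $\langle v_{ab},d_{ab}\rangle=0$.

Let $Q$ consist of $i$, $j$ and the arms appearing in $\mathcal C$. Then
$$v_{ij}+\sum_{d_{ab}\in\mathcal C}v_{ab}=k\big(\mathbf 1_Q-\rho(Q)\mathbf 1\big),$$
where $k=2$ if $|Q|=3$ and $k=1$ otherwise. Applying $L_{ij}$ gives $k(1-\rho(Q))$, which is positive unless $Q$ contains every arm. As $|Q|\le4$, the choice $t_{ab}=v_{ab}$ works for $K\ge5$.

For $K\le4$, partition all pairs into blocks. Use a single block if $K\le3$, and the three perfect matchings if $K=4$.

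For each block there is $y\in H$ with $L_{ij}(y)>0$ for all pairs of $G$ in that block. Otherwise, by Gordan's theorem of the alternative, a nontrivial nonnegative combination of these functionals vanishes on $H$. Absorbing their denominators into the weights, this says that $\sum_jw_{aj}/\rho_a$ is proportional to $\rho_a$. After rescaling, $w$ would be a planar certificate.

By a small perturbation, we may assume that $y$ has distinct coordinates. Set
$$t_{ab}=v_{ab}+\eta\,\mathbb I\{y_a>y_b\}\,y,$$
where $y$ is the vector for the block of $\{a,b\}$. Then $\langle t_{ab},d_{ab}\rangle=\eta(y_a-y_b)_+\ge0$.

If $Q$ omits an arm, (3) holds for small $\eta>0$. If $Q$ contains every arm, the $v$ terms cancel and all pairs involved lie in the block of $\{i,j\}$. Exactly one of $t_{ij},t_{ji}$ contains the term $\eta y$, so the left side of (3) is at least $\eta L_{ij}(y)/2>0$. ∎

### C. Proof of Lemma 2

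Let $c_0>0$ be the smallest value of the left side of (3). Fix $\{i,j\}\in G$ and put $u=u_{ij}$. Write the line as $z=y+su$ with $y\perp u$.

Let $\hat y=(y,A)/r(y)$ and $s=r(y)\cot\theta$. Then $(z,A)/r(z)$ traces the half circle
$$\zeta(\theta)=u\cos\theta+\hat y\sin\theta,\qquad0<\theta<\pi,$$
and $ds/r(z)^2=-d\theta/r(y)$. Hence
$$F_{ij}=\frac1\pi\int_0^\pi L_{ij}(r^2f)\,d\theta.\tag{10}$$

**Which bumps are met.** In the coordinates $(\rho_az_a)$, the vector $d_{ab}$ is $\mathbf 1_a-\mathbf 1_b$, and taking the quotient by $d_{ij}$ merges arms $i$ and $j$. So different classes project onto different rays of $u^\perp$, and none projects to zero.

Suppose the half circle meets the support of $g_{ab}$, where $d_{ab}\ne\pm d_{ij}$. Then $\hat y$ is within $O(\delta)$ of the normalized projection of $d_{ab}$ onto $u^\perp$. For small $\delta$, independently of $A$ and of the line, this can happen for at most one class $\mathcal C$. The opposite half circle has $-\hat y$ in place of $\hat y$, so it misses all bumps of that class.

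**Their integrals.** Let $J(h)=\int_{\mathbb R}\chi(h^2+s^2)\,ds$, so that $0\le J(h)\le J(0)$. Let $h$ be the distance from $d_{ab}$ to the plane spanned by $u$ and $\hat y$.

On the full circle, $\langle d_{ab},\zeta\rangle=q\cos(\theta-\theta_1)$ for some $\theta_1$, where $q=(|d_{ab}|^2-h^2)^{1/2}$. The substitution $s=q\sin(\theta-\theta_1)$ shows that $g_{ab}$ integrates to exactly $J(h)$ over the full circle.

Members of a class differ by multiples of $u$, so they share the same $h$. By symmetry, each of $g_{ij}$ and $g_{ji}$ integrates to $J(0)/2$ over the half circle. Therefore
$$\int_0^\pi\sum_{a\ne b}g_{ab}\,L_{ij}(t_{ab})\,d\theta=\frac{J(0)}2L_{ij}(t_{ij}+t_{ji})+J(h)\sum_{d_{ab}\in\mathcal C}L_{ij}(t_{ab})\ge c_0J(0).$$
The inequality is a convex combination of (3) for $\mathcal C$ and (3) for the empty set.

**The remaining terms.** By (4),
$$r^2f=\sum_{a\neq b} g_{ab}\,B_{ab}(z/r)+\kappa z/r-r^2\operatorname{div}\Omega.$$
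On the support of $g_{ab}$ we have $B_{ab}(z/r)=t_{ab}+O(\delta)$. The bumps have total integral at most $3J(0)$. So we can fix $\delta$ such that the first sum contributes at least $c_0J(0)/2$ to the integral in (10).

The second term contributes $O(\kappa)$. Since $\Omega$ is smooth and homogeneous of degree $-3$ in $(z,A)$, the third contributes at most $C_\delta A^{-2}$ in absolute value. Taking $\kappa$ small and then $A$ large proves the lemma with $c_*=c_0J(0)/(4\pi)$. ∎

### D. Proof of Theorem 2

The vector $X$ is Gaussian on $H$, with identity covariance and mean $x=\sqrt{n/2}\,(\mu-\bar\mu\mathbf 1)$. Note that $|x|^2=\lambda/2$.

Gaussian integration by parts gives $\mathbb E[\Omega(X)(X-x)]=\mathbb E\operatorname{div}\Omega(X)$. Thus $\mathbb Ef(X)=\mathbb E[\Omega(X)]x$. Using $\langle B_{ab}x,x\rangle\ge0$ and Jensen's inequality,
$$\mathcal R^0_\mu-\mathcal R_\mu=\varepsilon\sqrt{\tfrac n2}\,\langle\mathbb Ef(X),x\rangle\ge\varepsilon\kappa\sqrt{\tfrac n2}\,|x|^2\,\mathbb E\,r(X)^{-3}\ge\frac{\varepsilon\kappa\sqrt{n/2}\;|x|^2}{(A^2+K+|x|^2)^{3/2}}.$$
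Since $\mathcal R^0_\mu=\sqrt{2n}\max_ax_a\le C\sqrt n\,|x|$, the bound follows. ∎

### E. Proof of Theorem 3

Fix $\delta$ and $\kappa$ from Lemma 2. Constants below do not depend on $A,\varepsilon,n$ or $\mu$. Fix $\{i,j\}\in G$, drop the pair indices, and let primes on functions of $z\in H$ denote derivatives along $u$.

**Step 1: size of the tilt and the bias.** Homogeneity of $\Omega$ gives $|f|\le Cr^{-2}$ and $|f'|\le Cr^{-3}$. Hence $c_*\le F\le C$. As $F$ is constant along each line,
$$\beta'=L(f)-Fr^{-2},\qquad|\beta''|\le Cr^{-3},\qquad|\beta|\le Cr^{-1}.\tag{11}$$
For the last bound, note that the integrand in (5) has integral zero over $\mathbb R$. We may therefore integrate over whichever half-line satisfies $r(z+su)^2\ge r(z)^2+s^2$.

**Step 2: the second-stage variance.** Let $k_a=m_a/2$, and let
$$V=\frac{1/n_i+1/n_j}{1/k_i+1/k_j}=L\big((k_a/n_a)_a\big).$$
For small $\varepsilon$ and large $n$, all ratios $k_a/n_a$ lie in $[1/2,2]$.

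The variance of rounding a number is at most its distance to any integer, so here it is at most $\varepsilon k_a|f_a|$. Hence $\mathbb E[(n_a/k_a-1)^2\mid X]\le\varepsilon^2f_a^2+\varepsilon|f_a|/k_a$. With $\epsilon_1=\varepsilon^2+\varepsilon/n$, this gives
$$\mathbb E[V-1\mid X]=-\varepsilon L(f(X))+O(\epsilon_1r^{-2}),\qquad\mathbb E[(V-1)^2\mid X]=O(\epsilon_1r^{-2}).\tag{12}$$

**Step 3: expanding the risk.** Put $Z=\langle X-x,u\rangle\sim N(0,1)$. Then
$$\frac{\sqrt{2n}}{|d|}(\hat\Delta-\Delta)=Z+\frac\varepsilon2\beta(X)+\sqrt V\,\xi,$$
where $\xi$ is standard normal and independent of $(X,V)$. Under the RCT, the same normalized error is $N(0,2)$.

Let $\ell(y)$ be one of $|y|$, $y^2$ and $\mathbb I\{|y|>1.96\sqrt2\}$, and set $\Psi(y,v)=\mathbb E\,\ell(y+\sqrt v\,\xi)$. In each case, $\Psi$ is even in $y$, satisfies $\Psi_v=\Psi_{yy}/2$, and has bounded second partial derivatives on $\mathbb R\times[1/2,2]$. Also,
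$$\mathbb E\Psi_y(Z,1)=0,\qquad\mathbb E[Z\Psi_y(Z,1)]=\mathbb E\Psi_{yy}(Z,1)=:a_\ell.\tag{13}$$
Here $a_\ell>0$, since it is twice the derivative of $\mathbb E\,\ell(\sqrt v\,\xi)$ at $v=2$.

Condition on $z_0=X-Zu$, which is independent of $Z$, and put $r_0=r(z_0)$. On the segment from $z_0$ to $X$ we have $1/r\le(1+|Z|)/r_0$, because $r$ is 1-Lipschitz and at least one.

Expand $\Psi$ at $(Z,1)$. By (11) and (12), the conditional risk minus the risk of the RCT is
$$\frac\varepsilon2\,\mathbb E\big[\Psi_y(Z,1)\beta(X)-\Psi_{yy}(Z,1)L(f(X))\,\big|\,z_0\big]+O(\epsilon_1r_0^{-2}).$$
Now replace $\beta(X)$ by $\beta(z_0)+Z\beta'(z_0)$, and $f(X)$ by $f(z_0)$. Each remainder is $O((1+|Z|)^5r_0^{-3})$, and $|\Psi_y(Z,1)|\le C|Z|$. By (11), (13) and $r_0\ge A$, the difference in risks equals
$$\frac{\varepsilon}{r_0^2}\Big[-\frac{a_\ell}2F(z_0)+O\Big(\frac1A+\varepsilon+\frac1n\Big)\Big].$$

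Choose $A$ large, $\varepsilon$ small and $n_0$ large, so that the bracket is at most $-a_\ell c_*/4$ for all three losses. Jensen's inequality gives $\mathbb E\,r_0^{-2}\ge(A^2+K+\lambda/2)^{-1}$. Averaging over $z_0$ proves both the error bound and the coverage claim. ∎

### F. Proof of Theorem 4

Take a prior with independent normal coordinates of variance $\sigma^2$ and arbitrary means. Under any policy, the posterior coordinates are independent normals with variances $1/(N_a+\sigma^{-2})$. The harmonic–arithmetic mean inequality and Jensen's inequality then give
$$\mathbb E\,e^{ij}_\mu\ge c_p\Big(\frac4{\mathbb E(N_i+N_j)+2\sigma^{-2}}\Big)^{p/2}.\tag{14}$$
Some pair has $\mathbb E(N_i+N_j)\le2m$. With $\sigma=\tau$, its average error is at least $e_0^{12}(1+1/(m\tau^2))^{-p/2}$. This proves the first bound.

For the second bound, write $\mu=\nu+\nu'$, where all coordinates of $\nu$ and $\nu'$ are independent $N(0,\tau^2/2)$. Put $b_a=\mathbb E[N_a\mid\nu]-m$.

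Apply (14) conditionally on $\nu$. Since the design matches the RCT, $b_i+b_j\ge-4/\tau^2$ for every pair. Summing over $j\ne i$ and using $\sum_ab_a=0$ gives $(K-2)b_i\ge-4(K-1)/\tau^2$. Hence $b_i\ge-8/\tau^2$.

The law of the counts depends only on $\nu+\nu'$. By the symmetry between $\nu$ and $\nu'$,
$$\mathbb E[\mathcal R_\mu^0-\mathcal R_\mu]=2\,\mathbb E\sum_ab_a\nu_a=2\,\mathbb E\sum_a(-b_a)\Big(\max_k\nu_k-\nu_a\Big)\le\frac{16}{\tau^2}\cdot\frac{\mathbb E\,\mathcal R^0_\mu}{\sqrt2\,m}.$$
Since $16/\sqrt2<12$, the proof is complete. ∎
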